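# Data Spectroscopy by Translation: A Short Proof of the Separation Theorem for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Shi, Belkin and Yu gave an explicit separation condition under which the first eigenfunction of one component of a Gaussian mixture is, up to a uniform error, an eigenfunction for the whole mixture. We prove their theorem from a single identity: moving the mean of a component translates and rescales the image of this function without changing its shape. At zero displacement the identity is the eigenvalue equation, and at the displacement between the two means it is an exact formula for the error. The proof uses one completed square, the addition of Gaussian variances, and the positivity of the kernel. It needs no prior knowledge of the spectrum. It also shows that the separation condition is necessary, and it extends to several components with different covariance matrices.

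## 1. Introduction

Spectral methods study a probability density $p$ on $\mathbb{R}^d$ through the eigenfunctions of a kernel operator. For the Gaussian kernel of bandwidth $\omega>0$, the operator is

$$\mathcal{G}_p^\omega f(y)=\int e^{-\frac{\|x-y\|^2}{2\omega^2}}f(x)\,p(x)\,dx .$$

The Data Spectroscopy method of Shi, Belkin and Yu [8] reads the parameters of a Gaussian mixture from its spectrum. The main theorem of [8] concerns a mixture $p=\pi_1p_1+\pi_2p_2$ with $p_i=N(\mu_i,\sigma^2I)$. It specifies a distance between the means beyond which the first eigenfunction of $\mathcal{G}_{p_1}^\omega$ satisfies the eigenvalue equation of $\mathcal{G}_p^\omega$ to a prescribed accuracy at every point.

The proof is omitted in [8]. The later paper [9] discusses the Gaussian case qualitatively and develops an $L^2$ perturbation theory, whose eigenfunction result (Corollary 2) takes smallness of the error term as a hypothesis. We know of no printed proof of the theorem with its explicit constants, so our point of comparison is the route indicated in [8].

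That route has three stages. First, the one-dimensional operator is diagonalized by Hermite functions, a result going back to [10] that can be derived from Mehler's formula (see, e.g., [3]). Second, products of these functions give the spectrum in $\mathbb{R}^d$. Third, the integral against the other component is estimated and compared with the top eigenvalue. We show that the third stage, suitably arranged, makes the first two unnecessary. The argument consists of three observations.

**Observation 1. (Fixed width)** Multiplication by a Gaussian density narrows a Gaussian function, and convolution with the kernel widens it. At one particular width $\xi$ these effects cancel, wherever the density is centered.

**Observation 2. (Single component)** If the function and the density have the same center, the function is therefore an eigenfunction. Because it is positive, it is the first one.

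**Observation 3. (Mixture of components)** If the centers differ, the image is a translate of the same function times an explicit factor. The error in the theorem is thus a small shifted copy of the eigenfunction, and its maximum can be read off.

The ingredients are classical. Observation 1 is a step of the Kalman filter [5], in its Bayesian form [6], at the steady state for a random walk observed in noise (the model of Muth [7]). The connection between such filters, Riccati equations and Gaussian ground states is also known; see Del Moral and Horton [2], and Del Moral and Gerber [1], who allow a moving center. The positivity argument in Observation 2 belongs to the Perron–Frobenius theory of integral operators begun by Jentzsch [4]; compare [9, Theorem 2]. Our contribution is to obtain the eigenfunction and the mixture error from the same identity. No result of these papers is assumed below.

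The paper is organized as follows. Section 2 proves the identity and identifies the first eigenfunction. Section 3 deduces the theorem and its converse, and then treats general mixtures. Section 4 concludes.

## 2. The Basic Identity: Single Component in $\mathbb{R}^d$

Write $\gamma_v$ for the density of $N(0,vI)$, and let $q_m(x)=\gamma_{\sigma^2}(x-m)$ for $m\in\mathbb{R}^d$. Variances of independent Gaussians add, so $\gamma_u*\gamma_v=\gamma_{u+v}$. In this notation

$$\mathcal{G}_q^\omega f=(2\pi\omega^2)^{d/2}\,\gamma_{\omega^2}*(fq).$$

As in [8], let $\beta=2\sigma^2/\omega^2$ and $\xi=\sqrt2\,\sigma/\sqrt{\sqrt{1+2\beta}-1}$. Equivalently,

$$1+2\sigma^2/\xi^2=\sqrt{1+2\beta}. \tag{1}$$

Put $t=\xi^2/(\xi^2+\sigma^2)$. Squaring (1) gives $\omega^2=t\xi^2$, and therefore

$$t\sigma^2+\omega^2=\xi^2. \tag{2}$$

Finally, define

$$\phi(x)=(1+2\beta)^{d/8}\,e^{-\frac{\|x\|^2}{2\xi^2}} .$$

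**Proposition 1** *For all $m,y\in\mathbb{R}^d$,*

$$\mathcal{G}_{q_m}^\omega\phi(y)=t^d\,e^{-\frac{\|m\|^2}{2(\xi^2+\sigma^2)}}\,\phi(y-tm). \tag{3}$$

*Proof.* Completing the square,

$$\frac{\|x\|^2}{\xi^2}+\frac{\|x-m\|^2}{\sigma^2}=\frac{\|m\|^2}{\xi^2+\sigma^2}+\frac{\|x-tm\|^2}{t\sigma^2}.$$

Since $\xi^2\sigma^2=(\xi^2+\sigma^2)\,t\sigma^2$, this says that

$$\gamma_{\xi^2}(x)\,q_m(x)=\gamma_{\xi^2+\sigma^2}(m)\,\gamma_{t\sigma^2}(x-tm).$$

By (2), convolution with $\gamma_{\omega^2}$ turns the last factor into $\gamma_{\xi^2}(y-tm)$. As $\phi$ is a multiple of $\gamma_{\xi^2}$, we get

$$\mathcal{G}_{q_m}^\omega\phi(y)=(2\pi\omega^2)^{d/2}\,\gamma_{\xi^2+\sigma^2}(m)\,\phi(y-tm).$$

This is (3), because $\omega^2/(\xi^2+\sigma^2)=t^2$. $\square$

The *first eigenfunction* of $\mathcal{G}_q^\omega$ means the eigenfunction of the largest eigenvalue, taken positive and of unit norm in $L^2(q)$. The eigenvalue equation determines its value at every point. This is the normalization used in [8, Eq. (3)].

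**Proposition 2** *The largest eigenvalue of $\mathcal{G}_{q_0}^\omega$ is $t^d$. It is simple, and the first eigenfunction is $\phi$.*

*Proof.* Write $\mathcal{G}=\mathcal{G}_{q_0}^\omega$. Its kernel is bounded and symmetric, so $\mathcal G$ is self-adjoint on $L^2(q_0)$ and we may work with real functions. Taking $m=0$ in (3) gives $\mathcal{G}\phi=t^d\phi$. By (1),

$$\langle\phi,\phi\rangle=(1+2\beta)^{d/4}\,(1+2\sigma^2/\xi^2)^{-d/2}=1 .$$

By self-adjointness it remains to consider an eigenfunction $f$ orthogonal to $\phi$, say $\mathcal{G}f=\nu f$. Since $\phi>0$, the function $f$ takes each sign on a set of positive measure. The kernel is strictly positive, so $|\mathcal{G}f|<\mathcal{G}|f|$ everywhere. Hence

$$|\nu|\,\langle|f|,\phi\rangle<\langle\mathcal{G}|f|,\phi\rangle=\langle|f|,\mathcal{G}\phi\rangle=t^d\,\langle|f|,\phi\rangle ,$$

and $|\nu|<t^d$. $\square$

## 3. Approximate Eigenfunctions for Mixtures of Gaussians

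We now apply (3) with $m$ equal to the difference of the means. The "if" part of the following statement is Theorem 1 of [8], with the same constants.

**Theorem 1** *Let $p=\pi_1p_1+\pi_2p_2$ be a mixture on $\mathbb{R}^d$ with positive weights and $p_i=N(\mu_i,\sigma^2I)$. Let $\phi_0^1$ be the first eigenfunction of $\mathcal{G}_{p_1}^\omega$, with eigenvalue $\lambda_0^1$, and define $T$ by*

$$\mathcal{G}_p^\omega\phi_0^1(y)=\pi_1\lambda_0^1\big(\phi_0^1(y)+T(y)\big).$$

*For any $\epsilon>0$, the bound $|T(y)|\le\epsilon$ holds for all $y$ if and only if*

$$\frac{\|\mu_1-\mu_2\|^2}{\xi^2+\sigma^2}\ \ge\ 2\log\frac{\pi_2}{\pi_1}+2\log\frac1\epsilon+\frac d4\log(1+2\beta). \tag{4}$$

*Proof.* The kernel is translation invariant, so we may assume $\mu_1=0$ and write $\mu_2=m$. By Proposition 2, $\phi_0^1=\phi$ and $\lambda_0^1=t^d$. Since $\mathcal{G}_p^\omega=\pi_1\mathcal{G}_{q_0}^\omega+\pi_2\mathcal{G}_{q_m}^\omega$, identity (3) gives

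$$T(y)=\frac{\pi_2}{\pi_1}\,e^{-\frac{\|m\|^2}{2(\xi^2+\sigma^2)}}\,\phi(y-tm). \tag{5}$$

Consequently

$$\max_y|T(y)|=T(tm)=\frac{\pi_2}{\pi_1}\,e^{-\frac{\|m\|^2}{2(\xi^2+\sigma^2)}}\,(1+2\beta)^{d/8}.$$

Taking logarithms shows that this is at most $\epsilon$ exactly when (4) holds. $\square$

Formula (5) explains the constants in (4). The term involving the dimension comes from the height of the normalized eigenfunction. The eigenvalue is absent because the same factor $t^d$ multiplies the contributions of both components. The error is largest at $(1-t)\mu_1+t\mu_2$, on the segment joining the means.

One might try to avoid the convolution by bounding the kernel by $1$ in the error term. This does not prove the theorem. It replaces $t^d$ by $t^{d/2}$ in the maximum of (3), and so adds the positive term $d\log(1/t)$ to the right side of (4).

### 3.1. Several Components with Different Covariance Matrices

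The authors of [8] mention, without stating it, a version of their theorem for general Gaussian mixtures. The argument above gives one, again with an exact error. This subsection is not needed for Theorem 1.

Let $p=\sum_{g=1}^G\pi_gp_g$, where $G\ge2$, $\pi_g>0$ and $p_g=N(\mu_g,\Sigma_g)$ with $\Sigma_g$ positive definite. Translate so that $\mu_1=0$, and put

$$B=\Big(I+\frac{4\Sigma_1}{\omega^2}\Big)^{1/2},\qquad \Xi=\frac{\omega^2}{2}(I+B),$$

$$S_g=\Xi+\Sigma_g,\qquad V_g=\omega^2I+\Xi-\Xi S_g^{-1}\Xi,\qquad c_g=\Xi S_g^{-1}\mu_g .$$

**Theorem 2** *With $\phi_0^1$, $\lambda_0^1$ and $T$ defined as in Theorem 1,*

$$T(y)=\sum_{g=2}^G a_g\,e^{-\frac12(y-c_g)^\top V_g^{-1}(y-c_g)},$$

*where*

$$a_g=\frac{\pi_g}{\pi_1}\,(\det B)^{1/4}\left(\frac{\det S_1\,\det\Xi}{\det S_g\,\det V_g}\right)^{1/2}e^{-\frac12\mu_g^\top S_g^{-1}\mu_g}.$$

*In particular, $\max_{g\ge2}a_g\le\sup_y|T(y)|\le\sum_{g\ge2}a_g$.*

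*Proof.* For a positive definite matrix $A$, let $\gamma_A$ be the density of $N(0,A)$. Take independent $X\sim N(0,\Xi)$ and $Z\sim N(0,\Sigma_g)$, and let $M=X+Z$. The vector $X-\Xi S_g^{-1}M$ is jointly Gaussian with $M$ and uncorrelated with it, hence independent of it. Its covariance is $V_g-\omega^2I$, which is positive definite because $(X,M)$ is nondegenerate. Writing the joint density of $(X,M)$ at $(x,\mu_g)$ in two ways gives

$$\gamma_\Xi(x)\,p_g(x)=\gamma_{S_g}(\mu_g)\,\gamma_{V_g-\omega^2I}(x-c_g).$$

Convolving with the kernel, we obtain

$$\mathcal{G}_{p_g}^\omega\gamma_\Xi(y)=(2\pi\omega^2)^{d/2}\,\gamma_{S_g}(\mu_g)\,\gamma_{V_g}(y-c_g). \tag{6}$$

Squaring the definition of $\Xi$ gives $\Xi^2=\omega^2S_1$. It follows that $V_1=\Xi$ and $I+2\Sigma_1\Xi^{-1}=B$. By the first of these equalities and (6), the positive function

$$\psi(x)=(\det B)^{1/4}\,\gamma_\Xi(x)/\gamma_\Xi(0)$$

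is an eigenfunction of $\mathcal{G}_{p_1}^\omega$ with eigenvalue $\lambda=(2\pi\omega^2)^{d/2}\gamma_{S_1}(0)$. By the second,

$$\int\psi^2p_1=(\det B)^{1/2}\det(I+2\Sigma_1\Xi^{-1})^{-1/2}=1 .$$

The positivity argument of Proposition 2 applies unchanged, so $\phi_0^1=\psi$ and $\lambda_0^1=\lambda$. Now (6) yields

$$T(y)=\sum_{g=2}^G\frac{\pi_g}{\pi_1}\,(\det B)^{1/4}\,\frac{\gamma_{S_g}(\mu_g)}{\gamma_{S_1}(0)}\,\frac{\gamma_{V_g}(y-c_g)}{\gamma_\Xi(0)},$$

which is the stated formula. The two bounds follow because the $g$-th summand is positive and has maximum $a_g$. $\square$

## 4. Conclusion

The separation theorem of Data Spectroscopy follows from identity (3), used at $m=0$ and at $m=\mu_2-\mu_1$, together with the positivity of the kernel. The proof works in all dimensions at once and uses no Hermite polynomials, completeness of an eigenbasis, or product decomposition. Because the error is computed exactly, it also shows that the condition of Shi, Belkin and Yu cannot be weakened for any choice of the parameters.

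## References

[1] P. Del Moral, M. Gerber, *A perturbation theory for Feynman–Kac models and their particle interpretations*, arXiv:2610.21587, 2026.

[2] P. Del Moral, E. Horton, *Quantum harmonic oscillators and Feynman–Kac path integrals for linear diffusive particles*, arXiv:2106.14592, 2021.

[3] B. Ebner, D. Edelmann, N. Henze, F. Ouimet, D. Richards, *Spectral analysis of Gaussian integral operators arising in BHEP tests*, arXiv:2609.28464, 2026.

[4] R. Jentzsch, *Über Integralgleichungen mit positivem Kern*, J. Reine Angew. Math., 141 (1912), pp. 235–244.

[5] R. E. Kalman, *A new approach to linear filtering and prediction problems*, Journal of Basic Engineering, 82 (1960), pp. 35–45.

[6] R. J. Meinhold, N. D. Singpurwalla, *Understanding the Kalman filter*, The American Statistician, 37 (1983), pp. 123–127.

[7] J. F. Muth, *Optimal properties of exponentially weighted forecasts*, Journal of the American Statistical Association, 55 (1960), pp. 299–306.

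[8] T. Shi, M. Belkin, B. Yu, *Data spectroscopy: learning mixture models using eigenspaces of convolution operators*, ICML 2008.

[9] T. Shi, M. Belkin, B. Yu, *Data spectroscopy: eigenspaces of convolution operators and clustering*, Annals of Statistics, 37 (2009), pp. 3960–3984.

[10] H. Zhu, C. Williams, R. Rohwer, M. Morciniec, *Gaussian regression and optimal finite dimensional linear models*, in Neural Networks and Machine Learning, C. Bishop, ed., 1998.
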